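# THE MEMORY COST OF SAFE SCREENING AND DECODING FOR EXPECTED TVERSKY SCORES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Segmentation is usually scored image by image with Dice, intersection over union, or another Tversky index. The Bayes decision therefore maximizes the expectation of a ratio. Scalable decoders maximize a ratio of expectations instead, and for that criterion safe screening greatly reduces working memory. We determine how far memory can be reduced for the expected score itself, under conditionally independent labels. For $d$ probabilities that are multiples of $1/U$, one pass with $\widetilde O(\min\{d,\sqrt U\})$ bits gives two-sided certificates that preserve every Bayes mask and leave $O(\min\{d,\sqrt U\})$ distinct values unresolved. Two passes with $\widetilde O(\min\{d,\sqrt U,\varepsilon^{-1/3}\})$ bits give a mask with regret at most $\varepsilon$. Both results are optimal up to logarithmic factors for every Tversky index with positive penalties, even among randomized algorithms with polylogarithmically many passes. In particular, with $2\log_2 d$ bits per probability and $O(\log d)$ passes, exact plug-in decoding takes $O(\log d)$ bits, whereas exact Bayes decoding requires $\Omega(d/\log d)$. The upper and lower bounds come from one curvature term that the plug-in criterion discards.

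## 1 INTRODUCTION

A segmentation network assigns a foreground probability to each pixel or voxel, and a decoder turns these probabilities into a mask. The mask is evaluated by its overlap with the ground truth. When labels are conditionally independent, the expected overlap is maximized by a prefix of the probability ranking whose length depends on the image (Lewis, 1995; Dai & Li, 2023). For a large volume, finding this prefix by sorting takes gigabytes of workspace.

Anonymous (2026) reduces this cost by two-sided safe screening: coordinates above one threshold are certified as selected, and those below another as excluded. That method optimizes a plug-in criterion in which the confusion counts are replaced by their expectations. For the expected score, the same paper gives only conservative certificates and notes that its computational guarantees are not established there. This leaves open the question behind the method: how much of the Bayes decoding problem can be screened away, and how little memory suffices to solve it?

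### 1.1 Literature Review

**Ranking rules for expected scores.** The prefix structure is due to Lewis (1995) for the F-measure. It was extended by Natarajan et al. (2015), Dai & Li (2023), and Anonymous (2026, Proposition 3). The exact algorithm of Ye et al. (2012) takes quadratic time. These decoders keep the ranked probability vector in memory.

**Plug-in approximations.** For a ratio of expected counts, the optimal cutoff is an explicit function of the optimal value (Lipton et al., 2014; Koyejo et al., 2014), and can be found by parametric search (Dinkelbach, 1967). Nowozin (2014), Dembczyński et al. (2017), and Wang & Dai (2025) bound the difference between such criteria and expected scores. We use the same idea of expanding around the mean, but apply it to second differences of the score.

**Safe screening.** Safe rules originate in sparse regression (El Ghaoui et al., 2010). The closest work is Anonymous (2026), which proves that plug-in prefix scores are unimodal and derives closed-form certificates. For the expected score, its inclusion threshold is at least $1/2$ and its exclusion threshold is $O(d^{-2})$ when both penalties are positive (Corollary 3 and Proposition 4 there).

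**Streaming computation.** We use the multi-pass model of Munro & Paterson (1980) and a relative-error rank summary of the kind given by Zhang & Wang (2007). Partitioning data by both value and rank appears in the hinge-loss sketch of Andoni et al. (2020). Malaviya et al. (2023) prove coreset lower bounds for the empirical F-score over a family of classifiers, which is a different problem. We know of no earlier memory lower bound for maximizing an expected Tversky score from independent label probabilities.

### 1.2 Motivation and Contribution

Plot a prefix by its size and its probability mass. The ranking traces a concave curve, and the level sets of the plug-in criterion are straight lines. This explains why that criterion is unimodal. Taking the expectation outside the ratio bends the level sets slightly. We compute this curvature and obtain three results.

1. We give two-sided certificates for the expected score whose window has width $O(1/\mu)$, where $\mu$ is the expected object size. This order is optimal.
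2. We give a one-pass screening rule and a two-pass decoder with the costs stated in the abstract.
3. We show that the ranking can follow a bent level set for $\Omega(d)$ consecutive coordinates. This yields matching lower bounds for all algorithms, which $k$ passes weaken by only a factor of order $k$.

## 2 EXPECTED TVERSKY SCORES AND WORKING MEMORY

Identify a mask with a set $m\subseteq[d]$, and let $Y\in\{0,1\}^d$ be the ground truth. In terms of the usual confusion counts, put

$$N=\mathrm{TP}+\gamma_N,\qquad D=\mathrm{TP}+\alpha\,\mathrm{FP}+\beta\,\mathrm{FN}+\gamma_D,\qquad \mathrm{TI}=N/D .$$

The ratio $0/0$ receives any fixed value in $[0,1]$. Dice has $\alpha=\beta=1/2$, and intersection over union (IoU) has $\alpha=\beta=1$.

**Assumption 1.** *The parameters are fixed, with $\alpha,\beta>0$ and $0\le\gamma_N\le\gamma_D$. Given the image, the labels $Y_j\sim\mathrm{Bernoulli}(p_j)$ are independent.*

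The positive constants $c,C$ and all implicit constants depend only on these parameters. Algorithmic statements take the parameters to be rational. Write $\mu=\sum_jp_j$, $\bar N=\mathbb EN$ and $\bar D=\mathbb ED$. The expected score and the plug-in criterion are

$$F(m)=\mathbb E[\mathrm{TI}],\qquad R(m)=\bar N/\bar D .$$

A *Bayes mask* attains $F^*=\max_mF(m)$, and the *regret* of $m$ is $F^*-F(m)$. Order the probabilities as $p_{(1)}\ge\dots\ge p_{(d)}$, breaking ties by index, and let $F_\tau$ be the expected score of the top-$\tau$ prefix. Define

$$\nu=1-\alpha-\beta,\qquad h(f)=\frac{\alpha f}{1-\nu f},\qquad t^*=h(F^*),\qquad M=M(m)=1+|m|+\mu .$$

On $[0,1]$ we have $1-\nu f\ge\min\{1,\alpha+\beta\}$, so $h$ is increasing and Lipschitz. Part (a) below is the known ranking principle, with a bound on the size of an exchange.

**Proposition 1 (Ranking and stability).** *Under Assumption 1:*

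*(a) For distinct $j,j'\notin m$, we have $F(m\cup\{j\})-F(m\cup\{j'\})=(p_j-p_{j'})\Delta$ with $0<\Delta\le C/M$. Hence $F(m)\le F_{|m|}$, and every Bayes mask is a prefix up to ties.*

*(b) $|\partial F(m)/\partial p_j|\le C/M$ for every $j$.*

*(c) If $|m|\le1$, then $F(m)\le C/M$.*

**Memory model.** The input lies in $\{0,1/U,\dots,1\}^d$, with integers $d,U\ge2$. An algorithm reads it in a fixed order $k\ge1$ times, using $s\ge1$ bits of working memory.

A *decoder* then writes its mask to write-only storage during one output scan. A *screening rule* instead returns thresholds $p_L,p_H$. They are *safe* if some Bayes mask contains every $j$ with $p_j>p_H$ and no $j$ with $p_j<p_L$. The *residual size* $r$ is the number of distinct input values in $[p_L,p_H]$. We count values because equal coordinates are interchangeable and can be stored as one count. A lower bound on $r$ also bounds the number of unresolved coordinates.

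The notation $\widetilde O$ hides powers of $\log d$, $\log U$ and, for decoders, $\log(2/\varepsilon)$. Put

$$B_0=\min\{d,\sqrt U\},\qquad B_\varepsilon=\min\{d,\sqrt U,\varepsilon^{-1/3}\}.$$

The plug-in problem is easy in this model. For $\mu>0$, let $c_\mu=(\beta\mu+\gamma_D-\nu\gamma_N)/\alpha$. Then $h(R(m))=\bar N/(|m|+c_\mu)$. Thus $t_R=h(\max_m R(m))$ is the root of the decreasing function $\sum_j(p_j-t)_++\gamma_N-c_\mu t$, and $\{j:p_j>t_R\}$ maximizes $R$. Bisection finds this mask in $O(\log U)$ passes with $O(\log(dU))$ bits.

## 3 SAFE SCREENING AND DECODING FOR THE EXPECTED SCORE

Assumption 1 holds throughout, and all proofs are in Appendix A. For a nonempty mask $m$, let $f=F(m)$ and $v=\operatorname{Cov}(N-fD,D)/\bar D$. For $j\notin m$, define

$$
\begin{aligned}
e_j&=\alpha+\nu p_j,\qquad\qquad a_j=p_j-fe_j=(1-\nu f)\{p_j-h(f)\},\\
b_j&=p_j(1-p_j)\big[1-\alpha-f\{(1-\alpha)^2-\beta^2\}\big]-ve_j .
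\end{aligned}\tag{1}
$$

All these quantities are $O(1)$. The first and second differences of the score are

$$g_j=F(m\cup\{j\})-F(m),\qquad Q_{jj'}=F(m\cup\{j,j'\})-F(m)-g_j-g_{j'} .$$

**Lemma 1 (Marginal gain and curvature).** *Uniformly over $p$, nonempty $m$, and distinct $j,j'\notin m$, we have $\bar N-f\bar D=O(1)$ and*

$$g_j=\frac{a_j}{\bar D}-\frac{b_j+O(|a_j|+M^{-1/2})}{\bar D^2},\tag{2}$$

$$Q_{jj'}=-\frac{g_je_{j'}+g_{j'}e_j}{\bar D}+\frac{b_je_{j'}+b_{j'}e_j+O(|a_j|+|a_{j'}|+M^{-1/2})}{\bar D^3}.\tag{3}$$

*Moreover, $cM\le\bar D\le CM$.*

The first term of (3) vanishes when the gains do. What remains has order $M^{-3}$. The algorithms use the fact that this term is small, and the lower bounds use the fact that it can be positive.

**Corollary 1 (Two-sided certificates).** *A Bayes mask $m$ contains every $j$ with $p_j>t^*+C/M(m)$ and no $j$ with $p_j<t^*-C/M(m)$. If $\mu\ge1$, the same holds with the thresholds $t_R\pm C/\mu$.*

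The closed-form exclusion threshold of Anonymous (2026, Corollary 2) is at most $t_R$. Lowering it by $C/\mu$ therefore makes it safe for the expected score.

Corollary 1 is weak when $M$ is small, but a small mask involves only the few largest probabilities. The next lemma links the two cases.

**Lemma 2 (Ruling out small masks).** *There is a constant $C$ such that, for every integer $S\ge1$, if at least $2S$ probabilities exceed $t^*+C/S$, then every Bayes mask has at least $S$ coordinates.*

**Lemma 3 (One-pass summaries).**

*(a) A state of $\widetilde O(1)$ bits, updated with the pairs $(p_j,\mathbf 1\{j\in m\})$ in any order, gives $F(m)$ to within $\varepsilon$.*

*(b) For an integer $S\ge2$, one pass with $\widetilde O(S)$ bits gives a number $\tilde t$ with $|\tilde t-t^*|\le C/S$. It also gives $\widetilde O(S)$ prefixes, each specified by a cutoff value and a tie-breaking index, such that for every $\tau\in\{0,\dots,d\}$ one of them has size in $[\tau,\tau+\tau/S]$.*

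Fix an integer $C_0$ larger than the sum of the constants in Corollary 1, Lemma 2 and Lemma 3(b). Put $\omega=C_0/S$. Our screening rule takes $S=\lceil\sqrt U\rceil$, retains the $2S$ largest probabilities, and returns

$$p_L=\min\{\tilde t-\omega,\;p_{(S)}\},\qquad
p_H=\begin{cases}\tilde t+\omega,&p_{(2S)}>\tilde t+\omega,\\ 1,&\text{otherwise.}\end{cases}\tag{4}$$

If $d<2S$, it returns $p_L=0$ and $p_H=1$.

**Theorem 1 (One-pass safe screening).** *This deterministic rule uses one pass and $\widetilde O(B_0)$ bits. It preserves every Bayes mask and has residual size $O(B_0)$.*

When $U$ is large and some regret is allowed, the following decoder uses less memory.

> **Algorithm 1: Two-pass decoding**
>
> **Input:** Probabilities $p$ and an integer $S$.
> 1. In the first pass, compute $\tilde t$ and the prefixes of Lemma 3(b).
> 2. Add the prefixes $\{j:p_j>\tilde t+i/S^2\}$ for all integers $|i|\le C_0S$.
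> 3. In the second pass, evaluate every listed prefix to within $S^{-3}$ by Lemma 3(a).
>
> **Output:** The listed prefix with the largest computed score.

**Theorem 2 (Two-pass decoding).** *Algorithm 1 has regret $O(S^{-3})$. For every $\varepsilon\in(0,1)$, there is a deterministic two-pass decoder with regret at most $\varepsilon$ that uses $\widetilde O(B_\varepsilon)$ bits.*

**Computational cost and workspace.** These bounds include all intermediate arithmetic, and the algorithms run in polynomial time. The three factors of $1/S$ in the regret have separate sources. Screening gives a window of width $O(1/S)$. The grid subdivides this window into $O(S)$ cells. The rank summary limits the disputed coordinates to a $1/S$ fraction of the mask.

## 4 MATCHING LOWER BOUNDS

Fix a large integer $L$, and put $u=1/L$ and $w=1/L^2$. Then fix a small $\eta$ with $1/\eta$ an integer. Given $n$, let $K=n/\eta^2$. Our instances consist of:

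- $K$ coordinates of probability $u$;
- $n$ *free* coordinates of probabilities $q_1,\dots,q_n$;
- $L^2K$ coordinates of probability $w$, and any number of zeros.

Let $m_i$ select the $u$-block and the first $i$ free coordinates. In the next two statements, constants may depend on $L$ but not on $\eta$ or $n$.

**Proposition 2 (A long plateau of Bayes masks).** *For a suitable $L$ there are $t_0\in(w,u)$ and $c_1>0$ such that the following hold for all small $\eta$ and all $n$.*

*(a) Some $q^\circ$ with $q_i^\circ=t_0+O(\eta)$ satisfies*

$$F(m_0)=F(m_1)=\dots=F(m_n),\qquad q^\circ_i-q^\circ_{i+1}\ge c_1/K^2 .$$

*(b) Whenever all $q_i=t_0+O(\eta)$, every $\tau\notin[K,K+n]$ has $F_\tau\le\max\{F_K,F_{K+n}\}$.*

Thus $m_0,\dots,m_n$ are all Bayes masks for $q^\circ$. With $\eta$ fixed, their cutoffs span an interval of length $\Omega(1/K)=\Omega(1/\mu)$. The order of the window in Corollary 1 is therefore optimal.

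The gaps in (a) leave room to change individual prefix scores without changing the ranking.

**Lemma 4 (Local control of the plateau).** *There is a constant $A>0$ with the following property. For $q\in[0,1]^n$, put $z_i=\sum_{l\le i}(q_l-q_l^\circ)$. Then for $0\le i\le n$,*

$$F(m_i;q)-F(m_i;q^\circ)=\frac{Az_i+O(\eta\max_l|z_l|+|z_n|)}{K}.$$

**Theorem 3 (Lower bounds).** *For all $d$, $U$, $k$ and $\varepsilon\in[0,1)$, the following hold for randomized $k$-pass algorithms with $s$ bits that succeed with probability at least $2/3$ on every input.*

*(a) A decoder with regret at most $\varepsilon$ has $ks\ge cB_\varepsilon$.*

*(b) A safe screening rule with residual size at most $r$ has $ks+r\ge cB_0$.*

The theorem places no limit on computation time, and the decoder need not output a prefix. Together with Theorems 1 and 2, it determines both costs up to logarithmic factors for every number of passes from two to polylogarithmic.

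For $U=d^2$ and $\varepsilon=0$, it gives $ks=\Omega(d)$. Its proof also gives inputs whose prefix scores have $\Omega(d)$ strict local maxima, so the unimodality of the plug-in criterion fails for the expected score.

## 5 DISCUSSION

Two-sided screening extends to the expected Tversky score, but it has a limit that the plug-in problem does not have. With $b$-bit fixed-point probabilities, a full histogram has about $2^b$ entries. One pass reduces the problem to order $2^{b/2}$ values, and a few more passes cannot reduce the combined cost substantially. Large objects are easier, since Corollary 1 leaves only $O(1+U/\mu)$ values. Our hardest screening instances have $\mu$ of order $B_0$.

The lower bounds concern small differences in score, of order $n^{-3}$ on a plateau of length $n$. They are consistent with the good empirical accuracy of plug-in decoding. We have not optimized constants and report no experiments.

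Theorems 1 and 3 cover exact Bayes masks, whereas Theorem 2 carries powers of $\log(1/\varepsilon)$. We have therefore not determined the cost of decoding with exactly zero regret when $U$ is much smaller than $d^2$. Our upper bounds also rely on conditional independence, an assumption whose relaxation is studied by Wang & Dai (2026).

## A TECHNICAL PROOFS

For a random variable, write $W=O_*(x)$ if each fixed moment norm of $W$ is $O(x)$. Such bounds multiply, by Hölder's inequality.

Let $T=1+|m|+\sum_jY_j$, so that $\mathbb ET=M$. The Chernoff bound $\mathbb P(\sum_jY_j\le\mu/2)\le e^{-\mu/8}$ gives, for each fixed $\rho$,

$$\mathbb ET^{-\rho}\le(M/2)^{-\rho}+(1+|m|)^{-\rho}e^{-\mu/8}=O(M^{-\rho}),$$

because $M/(1+|m|)\le1+\mu$. Thus $1/T=O_*(1/M)$.

We have $D\ge\min\{1,\alpha\}|m|$ and $D\ge\min\{1,\beta\}\sum_jY_j$. Hence $cT\le D\le CT$ unless both masks are empty. Changing two labels, or adding two coordinates to $m$, changes $T$ by at most a constant factor.

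### A.1 Proof of Proposition 1

(a) The two scores agree when $Y_j=Y_{j'}$. Otherwise, selecting the positive coordinate instead of the negative one increases the score by

$$\frac{N+1}{D+\nu}-\frac ND=\frac{1-\nu N/D}{D+\nu}\in(0,C/T].$$

This amount depends only on the other labels. Let $\Delta$ be its expectation. Its coefficient is $p_j(1-p_{j'})-p_{j'}(1-p_j)=p_j-p_{j'}$.

(b) The derivative is the expected effect of changing $Y_j$ from zero to one. With $\mathrm{TI}$ the score before the change and $D'$ the denominator after it, this effect is

$$\frac{1-(1-\alpha)\mathrm{TI}}{D'}\quad(j\in m),\qquad-\frac{\beta\,\mathrm{TI}}{D'}\quad(j\notin m).\tag{5}$$

Both are $O(1/T)$.

(c) Here $N\le1+\gamma_N$, so $\mathrm{TI}\le C/T$. This also holds when both masks are empty. ∎

### A.2 Proof of Lemma 1

The bounds on $\bar D$ follow from $cT\le D\le CT$. Put $X=N-fD$ and $Z=D-\bar D$. Both $Z$ and $X-\mathbb EX$ are sums of independent, bounded, centered terms with total variance $O(M)$. By Bernstein's inequality they are $O_*(\sqrt M)$.

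Since $\mathbb E[X/D]=0$ and $|X/D|\le1$, we have $|\mathbb EX|=|\mathbb E[(X/D)Z]|=O(\sqrt M)$. Hence $X=O_*(\sqrt M)$.

Adding $j$ increases $D$ by $\delta=\alpha+\nu Y_j$ and increases $N-fD$ by $\xi=Y_j-f\delta$. Their means are $e=e_j$ and $a=a_j$. Primes denote the same quantities for $j'$.

*Two expansions.* Let $\Pi$ be a product of $\rho\le3$ factors $D+\delta^{(i)}$, with each $\delta^{(i)}\in\{0,\delta,\delta',\delta+\delta'\}$. Each factor is the denominator of a nonempty mask, so its reciprocal is $O_*(1/M)$. Apply $(1+x)^{-1}=1-x+x^2-x^3/(1+x)$ with $x=(Z+\delta^{(i)})/\bar D$, and multiply. This gives

$$\frac{\bar D^\rho}{\Pi}=1-\frac{\rho Z+\sum_i\delta^{(i)}}{\bar D}+\binom{\rho+1}2\frac{Z^2}{\bar D^2}+O_*(M^{-3/2}).$$

Let $W$ be a bounded function of $(Y_j,Y_{j'})$. Resampling these two labels changes $Z^2$ and $XZ$ by $O_*(\sqrt M)$. Therefore

$$\mathbb E[WZ^2]=\mathbb EW\,\mathbb EZ^2+O(\sqrt M),\qquad\mathbb E[WXZ]=v\bar D\,\mathbb EW+O(\sqrt M).$$

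It follows that

$$\bar D^\rho\,\mathbb E\frac W\Pi=\mathbb EW-\frac{\mathbb E[W(\rho Z+\sum_i\delta^{(i)})]+O(|\mathbb EW|+M^{-1/2})}{\bar D},\tag{6}$$

and that $\bar D^\rho\,\mathbb E[WX/\Pi]=\mathbb E[WX]-\rho v\,\mathbb EW+O(M^{-1/2})$.

Taking $W=1$ and $\Pi=D$ in the last formula gives $\mathbb EX=v+O(M^{-1/2})$. This proves $\bar N-f\bar D=O(1)$. Substituting it back gives

$$\bar D^\rho\,\mathbb E\frac{WX}\Pi=\operatorname{Cov}(W,X)-(\rho-1)v\,\mathbb EW+O(M^{-1/2}).\tag{7}$$

*First difference.* The coefficients of $Y_j$ in $\xi$, $D+\delta$, $\delta$ and $X$ are $1-\nu f$, $1-\alpha$, $\nu$ and $-f\beta$, respectively. Hence

$$b_j=\operatorname{Cov}(\xi,D+\delta)+\operatorname{Cov}(\delta,X)-ve.\tag{8}$$

Applying (6) and (7) to

$$g_j=\mathbb E\frac{\xi}{D+\delta}-\mathbb E\frac{\delta X}{D(D+\delta)}$$

now proves (2).

*Second difference.* Direct subtraction gives

$$
\begin{aligned}
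Q_{jj'}={}&\mathbb E\frac{\delta\delta'X}{D(D+\delta)(D+\delta')}+\mathbb E\frac{\delta\delta'X}{(D+\delta)(D+\delta')(D+\delta+\delta')}\\
&-\mathbb E\frac{\xi\delta'}{(D+\delta)(D+\delta+\delta')}-\mathbb E\frac{\xi'\delta}{(D+\delta')(D+\delta+\delta')}.
\end{aligned}
$$

By independence, $\operatorname{Cov}(\delta\delta',X)=e'\operatorname{Cov}(\delta,X)+e\operatorname{Cov}(\delta',X)$. By (7), the first line equals

$$\frac{2e'\{\operatorname{Cov}(\delta,X)-ve\}+2e\{\operatorname{Cov}(\delta',X)-ve'\}+O(M^{-1/2})}{\bar D^3}.$$

Independence also gives $\mathbb E[\xi\delta'(2Z+2\delta+\delta')]=2e'\operatorname{Cov}(\xi,D+\delta)+O(|a|)$. By (6), the third term, including its sign, is

$$-\frac{ae'}{\bar D^2}+\frac{2e'\operatorname{Cov}(\xi,D+\delta)+O(|a|+M^{-1/2})}{\bar D^3}.$$

The fourth term is symmetric. Adding the terms and using (8),

$$Q_{jj'}=-\frac{ae'+a'e}{\bar D^2}+\frac{2b_je'+2b_{j'}e+O(|a|+|a'|+M^{-1/2})}{\bar D^3}.$$

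Use (2) to replace $a/\bar D$ and $a'/\bar D$ in the leading term. This gives (3). ∎

### A.3 Proof of Corollary 1

Let $m$ be a Bayes mask and $j\notin m$. If $m$ is nonempty, then $g_j\le0$ and (2) give $p_j\le t^*+C/M$. If $m$ is empty, its score satisfies $\mathrm{TI}\le C/T$. Jensen's inequality, conditional on $Y_j=1$, then gives

$$0\ge F(\{j\})-F(\varnothing)=\mathbb E\frac{Y_j-\delta\,\mathrm{TI}}{D+\delta}\ge\frac{cp_j}M-\frac C{M^2}.$$

So $p_j=O(1/M)$, which suffices.

Now let $j\in m$. If $|m|\ge2$, apply (2) to $m\setminus\{j\}$. The gain is nonnegative and is $O(1/M)$. Hence $p_j\ge h(F(m\setminus\{j\}))-O(1/M)\ge t^*-O(1/M)$. If $|m|=1$, then $t^*=O(1/M)$ by Proposition 1(c), and the claim is immediate.

Finally, let $\mu\ge1$. Lemma 1 gives $|F(m)-R(m)|=O(1/\mu)$ for nonempty masks. For the empty mask, both scores are $O(1/\mu)$. Thus $|t^*-t_R|=O(1/\mu)$. ∎

### A.4 Proof of Lemma 2

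Let $\Phi_\sigma=\bar N-F^*\bar D$, evaluated at the top-$\sigma$ prefix. By Lemma 1, or by Proposition 1(c) when $\sigma=0$,

$$\Phi_\sigma=(F_\sigma-F^*)\bar D+O(1).$$

If a Bayes mask has size $\tau<S$, then $F_\tau=F^*\ge F_{2S}$, so $\Phi_{2S}-\Phi_\tau\le O(1)$. On the other hand,

$$\Phi_{2S}-\Phi_\tau=(1-\nu F^*)\sum_{\tau<i\le2S}(p_{(i)}-t^*)\ge C\min\{1,\alpha+\beta\}.$$

This is a contradiction when $C$ is large. ∎

### A.5 Proof of Lemma 3

(a) We approximate the reciprocal by an exponential sum, a standard device (Beylkin & Monzón, 2010). Every positive value of $D$ lies in $[c,Cd]$. In $1/x=\int_0^\infty e^{-\lambda x}\,d\lambda$, restrict $\lambda$ to $[\varepsilon/(C'd),\,C'\log(d/\varepsilon)]$ and split this range dyadically.

The integrand is analytic and bounded by one in the right half-plane. A $J$-point Gauss rule on $[\lambda,2\lambda]$ therefore has error $O(\lambda e^{-cJ})$, uniformly in $x$ (Trefethen, 2008). For large $C'$, we obtain $O(\log^2(d/\varepsilon))$ positive nodes $\lambda_l$ and weights $\omega_l$ such that

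$$\Big|\frac ND-\sum_l\omega_lNe^{-\lambda_lD}\Big|\le\frac\varepsilon2\qquad\text{whenever }D>0 .$$

For each node, maintain $(P_0,P_1)=(\mathbb Ee^{-\lambda D},\mathbb E[Ne^{-\lambda D}])$, starting from $(e^{-\lambda\gamma_D},\gamma_Ne^{-\lambda\gamma_D})$. If coordinate $j$ contributes $(N_j,D_j)$, the update is

$$(P_0,P_1)\leftarrow\big(P_0\,\mathbb Ee^{-\lambda D_j},\;P_1\,\mathbb Ee^{-\lambda D_j}+P_0\,\mathbb E[N_je^{-\lambda D_j}]\big).$$

All multipliers lie in $[0,1]$, so rounding errors grow at most polynomially in $d$. Thus $O(\log(d/\varepsilon))$ bits per number suffice. The event $D=0$ requires $m=\varnothing$ and $\gamma_D=0$. Its probability $\prod_j(1-p_j)$ is accumulated separately.

(b) Treat each pair of value and index as a key, ordered as in the ranking. Let $\Lambda(\kappa)$ count the keys that are at least $\kappa$.

Merge blocks of the stream as in a binary counter, keeping one monotone step function per block. At each merge, add the two functions and round each value down to its leading $\lceil\log_2(16S\log_2(2d))\rceil$ binary digits. Each function has $O(S\log^2d)$ steps, and $O(\log d)$ functions are kept at a time. There are at most $\log_2d$ levels of rounding. The final sum $\tilde\Lambda$ is therefore integer valued, jumps only at input keys, and satisfies

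$$\tilde\Lambda\le\Lambda\le(1+1/S)\tilde\Lambda.\tag{9}$$

List the empty mask, the full mask, and the set of keys strictly above each jump point. Given $\tau\ge1$, take the first jump strictly below the $\tau$th key, or the full mask if there is none. The function $\tilde\Lambda$ has the same value at the $\tau$th key and at the last key of this prefix. By (9), the prefix has size in $[\tau,\tau+\tau/S]$.

Regard the jump sizes as multiplicities, and pad with zeros to obtain a vector $\tilde p$ of length $d$. By (9), $\tilde p_{(i)}\le p_{(i)}$ for every $i$. Integrating (9) over thresholds gives $\sum_i(p_{(i)}-\tilde p_{(i)})\le\mu/S$.

Along the segment between the two sorted vectors, the total mass is at least $\mu/2$. Proposition 1(b) shows that their prefix scores differ by $O(1/S)$. Use part (a) to evaluate each prefix of $\tilde p$ in turn, to within $1/S$, reading $\tilde p$ from the summary. Clip the largest result to $[0,1]$ and apply $h$ to obtain $\tilde t$. ∎

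### A.6 Proof of Theorem 1

The case $d<2S$ is immediate. Otherwise, the memory bound follows from Lemma 3(b).

By Corollary 1, a Bayes mask of size at least $S$ selects nothing below $\tilde t-\omega$. By Proposition 1(a), a smaller one selects nothing below $p_{(S)}$. Thus $p_L$ is safe for every Bayes mask.

If $p_{(2S)}>\tilde t+\omega$, Lemma 2 shows that every Bayes mask has size at least $S$. By Corollary 1, it contains every coordinate above $\tilde t+\omega$. In the other case, $p_H=1$ imposes no condition.

By (4), at most $S$ unresolved coordinates lie below $\tilde t-\omega$, and fewer than $2S$ lie above $\tilde t+\omega$. At most $2\omega U+1$ multiples of $1/U$ lie between these points. Hence $r=O(S+U/S)=O(B_0)$. ∎

### A.7 Proof of Theorem 2

*Regret of Algorithm 1.* We may assume that $S$ exceeds a large constant. Let $F_\tau=F^*$, and let $\tau+\ell$ be the smallest listed size that is at least $\tau$. It suffices to show that $F_\tau-F_{\tau+\ell}=O(S^{-3})$, so assume $\ell\ge1$. Lemma 3(b) gives $\ell\le\tau/S$, and hence $\tau\ge S$.

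Corollary 1 gives $p_{(\tau)}>\tilde t-\omega$ and $p_{(\tau+\ell)}<\tilde t+\omega$. No grid point lies in $[p_{(\tau+\ell)},p_{(\tau)})$, because it would define a listed prefix of size between $\tau$ and $\tau+\ell-1$. The two probabilities therefore lie in one grid cell:

$$p_{(\tau)}-p_{(\tau+\ell)}\le S^{-2}.\tag{10}$$

Put $G_\sigma=F_\sigma-F_{\sigma-1}$. For $\tau\le\sigma<\tau+\ell$, apply Lemma 1 to the top-$(\sigma-1)$ prefix and its next two coordinates $j,j'$. Then $g_j=G_\sigma$ and $G_{\sigma+1}=g_{j'}+Q_{jj'}$. Since $M\ge\tau$, Proposition 1(a) and (3) give

$$|G_{\sigma+1}-G_\sigma|\le C\left(\frac{|G_\sigma|}\tau+\frac{p_{(\sigma)}-p_{(\sigma+1)}}\tau+\frac1{\tau^3}\right).$$

Let $G=\max_{\tau\le\sigma\le\tau+\ell}|G_\sigma|$. Optimality gives $G_\tau\ge0\ge G_{\tau+1}$, so $G$ is at most the total variation of this sequence. Summing and using (10),

$$G\le C\left(\frac GS+\frac1{S^2\tau}+\frac\ell{\tau^3}\right).$$

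For $S\ge2C$, the first term can be absorbed on the left. Therefore

$$F_\tau-F_{\tau+\ell}\le\ell G\le2C\left(\frac1{S^3}+\frac1{S^2\tau}\right)\le\frac{4C}{S^3}.$$

*The three memory bounds.* Algorithm 1 with $S=\lceil C\varepsilon^{-1/3}\rceil$ uses $\widetilde O(\varepsilon^{-1/3})$ bits. Storing the input and evaluating each prefix to within $\varepsilon/2$ uses $\widetilde O(d)$ bits.

For $\widetilde O(\sqrt U)$ bits, run the rule of Theorem 1 in the first pass. In the second, feed the certified coordinates and their decisions to the state of Lemma 3(a), and count the unresolved coordinates by value. For each prefix of the unresolved multiset in turn, complete a copy of this state to evaluate the score to within $\varepsilon/2$. One of these masks is Bayes, so the best computed score has regret at most $\varepsilon$. A cutoff and a counter for ties suffice to write the mask.

Use whichever of the three methods has the smallest bound. ∎

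### A.8 Proof of Proposition 2

*Choice of $L$.* Put

$$D_0=\alpha+\beta+(1-\alpha)u,\qquad f_0=\frac u{D_0},\qquad t_0=h(f_0)=\frac{\alpha u}{\alpha+\beta+\beta u}.$$

Both $n/K$ and $K^{-1/2}$ are at most $\eta$. Uniformly over $q\in[0,1]^n$ and the masks $m_i$, Lemma 1 and a direct computation give

$$\bar D/K=D_0+O(\eta),\qquad F(m_i)=f_0+O(\eta),\qquad v=v_0+O(\eta),\tag{11}$$

where

$$v_0=\frac{u(1-u)(1-\alpha)\{1-(1-\alpha)f_0\}-f_0\beta^2(1-w)}{D_0}.$$

The two terms in this numerator come from the $u$-block and the $w$-block.

Let $e_0,b_0$ be the values in (1) at $(p_j,f,v)=(t_0,f_0,v_0)$. As $u\to0$, we have $e_0=\alpha+O(u)$ and

$$b_0=\frac{\alpha(1-\alpha)u}{\alpha+\beta}-\frac{\alpha u}{\alpha+\beta}\Big(1-\alpha-\frac{\beta^2}{\alpha+\beta}\Big)+O(u^2)=\frac{\alpha\beta^2u}{(\alpha+\beta)^2}+O(u^2).$$

Fix $L$ so large that $e_0,b_0>0$ and $w<t_0<u$.

*Equal scores.* Let $H_i(q)=F(m_i)-F(m_{i-1})$. By (2) and (11), $H_i$ is a positive multiple of $q_i-t_0+O(\eta)$. For small $\eta$, it is negative at $q_i=0$ and positive at $q_i=1$.

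By Brouwer's theorem, the continuous map $q\mapsto q-H(q)$, clipped to $[0,1]^n$, has a fixed point $q^\circ$. The signs exclude the boundary, so $H(q^\circ)=0$. It follows that $q_i^\circ=t_0+O(\eta)$.

*Gaps.* Apply (3) to $m_{i-1}$, with $j,j'$ the free coordinates $i,i+1$. The equal scores give $g_j=0$ and $Q_{jj'}=-g_{j'}$. Also $a_j,a_{j'}=O(\eta)$. Thus

$$-g_{j'}\Big(1-\frac{e_j}{\bar D}\Big)=\frac{2b_0e_0+O(\eta)}{\bar D^3},$$

so $g_j-g_{j'}\ge c/K^3$. By Proposition 1(a), this difference equals $(q_i^\circ-q^\circ_{i+1})\Delta$ with $0<\Delta\le C/K$. This proves (a).

*Other prefixes.* For small $\eta$, the free probabilities lie strictly between $w$ and $u$. The empty mask has score $O(1/K)<F_K$. For $1\le\tau<K$, put $x=\tau/K$. Then

$$F_\tau=\frac{xu}{x\{\alpha+(1-\alpha)u\}+\beta(1-x)u+\beta}+O(\eta)\le f_0+O(\eta).$$

Since $u>t_0$, equation (2) gives $F_{\tau+1}>F_\tau$.

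For $\tau\ge K+n$, fix $f_1<f_0$ with $h(f_1)>w$. If $F_\tau\ge f_1$, then (2) gives $F_{\tau+1}<F_\tau$. Otherwise $F_{\tau+1}\le f_1+O(1/K)<F_{K+n}$. Induction proves (b). ∎

### A.9 Proof of Lemma 4

At any point of $[0,1]^n$, write $\partial_l$ for $\partial F(m_i)/\partial q_l$. By summation by parts, the derivative in the direction $q-q^\circ$ is

$$\sum_{l<n}z_l(\partial_l-\partial_{l+1})+z_n\partial_n .$$

The last term is $O(|z_n|/K)$ by Proposition 1(b).

If $l\ne i$, coordinates $l$ and $l+1$ are both selected or both unselected. The score is then symmetric in their probabilities and affine in each, so

$$\partial_l-\partial_{l+1}=(q_{l+1}-q_l)\frac{\partial^2F(m_i)}{\partial q_l\,\partial q_{l+1}}.$$

This is $O(K^{-2})$. Indeed, $D\ge cK$ for every label vector, so changing a second label changes (5) by $O(K^{-2})$. These terms contribute $O(n\max_l|z_l|/K^2)=O(\eta\max_l|z_l|/K)$ in total.

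For $l=i$, use (5). By (11) and the moment bounds in A.2, we have $\mathrm{TI}=f_0+O_*(\eta)$ and $K/D'=1/D_0+O_*(\eta)$. Hence

$$\partial_i-\partial_{i+1}=\frac{A+O(\eta)}K,\qquad A=\frac{1-\nu f_0}{D_0}>0 .$$

Integrate along the segment from $q^\circ$ to $q$. For $i=0$ we have $z_0=0$, and for $i=n$ the term $Az_n$ is absorbed in the error. ∎

### A.10 Proof of Theorem 3

We use the set-disjointness theorem (Kalyanasundaram & Schnitger, 1992; Razborov, 1992). If Alice holds $x\in\{0,1\}^{n'}$ and Bob holds $y\in\{0,1\}^{n'}$, then deciding whether some $l$ has $x_l=y_l=1$ requires $\Omega(n')$ bits of communication. This holds with shared randomness, any number of rounds, and error probability $1/3$.

*Encoding.* Let $n=4n'$ and take $q^\circ$ from Proposition 2, with common score $F^\circ$. Suppose that $U\ge16K^2/(c_1\eta)$. Choose a multiple $\zeta$ of $1/U$ in $[c_1/(16K^2),\,c_1/(8K^2)]$, so that $1/U\le\eta\zeta$.

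Round the partial sums of $q^\circ$ down to multiples of $1/U$, and take their differences as a public base vector. For each $l\le n'$:

- Alice adds $\zeta x_l$ to coordinate $4l-3$ and subtracts it from coordinate $4l$.
- Bob adds $\zeta y_l$ to coordinate $4l-2$ and subtracts it from coordinate $4l-1$.

Each coordinate differs from $q^\circ$ by at most $2\zeta$, so the free probabilities remain strictly decreasing.

If $u$ or $w$ is not a multiple of $1/U$, round the partial sums within its block in the same way. By the summation by parts in A.9, this changes each $F(m_i)$ by $O(1/(KU))$. It moves each background probability by at most $1/U\le C\eta/K^2$, so the sign comparisons proving Proposition 2(b) still hold.

Up to $1/U$, the values of $z_i$ at $i=4l-3,\,4l-2,\,4l-1,\,4l$ are

$$\zeta x_l,\qquad\zeta(x_l+y_l),\qquad\zeta x_l,\qquad0 .$$

Call $\tau=K+4l-2$ a *witness* if $x_l=y_l=1$. Fix $\eta$ so small that the error in Lemma 4 and the rounding errors total at most $A\zeta/(4K)$. With Proposition 2(b), this gives

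$$F_\tau\ge F^\circ+\frac{7A\zeta}{4K}\quad\text{for witnesses},\qquad F_\tau\le F^\circ+\frac{5A\zeta}{4K}\quad\text{for all other }\tau.\tag{12}$$

In particular, $x=y=(1,\dots,1)$ gives $n'$ strict local maxima.

The construction requires $d\ge(1+L^2)K+n$ and $U\ge16K^2/(c_1\eta)$. For decoding we also require $\varepsilon<A\zeta/(2K)$. With $\eta$ now fixed, $K=\Theta(n)$ and $\zeta=\Theta(n^{-2})$. All requirements hold for $n'=\lfloor cB_\varepsilon\rfloor$ with a small constant $c$, after padding with zeros. If $B_\varepsilon$ is bounded by a constant, the theorem is trivial.

Place Alice's coordinates first in the stream and give all the others to Bob. They simulate the algorithm by exchanging its memory state, at a cost of $O(ks)$ bits including any output scan.

*(a) Decoding.* Alice sends the number of her selected coordinates, so Bob learns the size $\tau$ of the output mask. If a witness exists and the regret is at most $\varepsilon$, then Proposition 1(a) and (12) force $\tau$ to be a witness. The players check this using $O(\log n)$ further bits, and report an intersection only if the check succeeds. Thus $ks+\log n=\Omega(n)$, which proves (a).

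*(b) Screening.* Take $\varepsilon=0$. Suppose that a witness exists and that the rule succeeds. The preserved Bayes mask is $m_{4l-2}$ for some $l$ with $x_l=y_l=1$. Safety implies

$$q_{4l-2}\ge p_L,\qquad q_{4l-1}\le p_H .$$

Bob holds both coordinates and the thresholds, so he can list all $l$ satisfying these inequalities. They are consecutive. For each one except the last, $q_{4l-1}$ lies in $[p_L,p_H]$, and these values are distinct. The list therefore has at most $r+1$ entries.

Bob sends its endpoints, and Alice replies with her bits on the list. They stop early if the list is too long, and report an intersection only when they find one. Thus $ks+r+\log n=\Omega(n)$, which proves (b). ∎
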